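# INSTANCE OPTIMAL IDENTITY TESTING FOR EVERY DIVERGENCE, AND FOR ALL DIVERGENCES AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant and Valiant determined, for each known discrete distribution $p$, how many samples from an unknown $q$ are needed to distinguish $q=p$ from $\|p-q\|_1\ge\epsilon$, up to constant factors in $\epsilon$ and in the sample size. We strengthen their theorem in two ways. First, we replace the $L_1$ distance by an arbitrary sum $\sum_i d_i(q_i)$ of nonnegative functions, and give one formula for the sample complexity. It is tight in the same sense, with constants that depend neither on $p$ nor on the functions $d_i$. This covers every $f$-divergence, and gives a closed form for the Kullback–Leibler divergence. The formula involves collisions of all orders, and each order is needed.

Second, we show that the divergence need not be chosen in advance. One explicit tester, given only $p$ and $k$, uses $O(k(\log k)^{1/4})$ samples to solve every $f$-divergence testing problem for $p$ that is solvable with $k$ samples, up to a constant factor in $\epsilon$. The factor $(\log k)^{1/4}$ is optimal.

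**Key words.** hypothesis testing, identity testing, instance optimality, $f$-divergence, adaptation

**AMS subject classifications.** 68Q32, 62G10, 62C20

## 1. Introduction

Three colleagues are checking whether a sampler produces the distribution $p$ that it was designed to produce. The first will use the output to estimate probabilities, and cares about total variation distance. The second will compress it, and cares about Kullback–Leibler divergence. The third is auditing a privacy claim, and cares only about outcomes that are many times likelier than they should be. How many samples does each of them need? And must they agree on a distance before anyone runs a test?

The first colleague's question was answered instance by instance by Valiant and Valiant [17, Theorem 2]. Let $p^{-\max}_{-x}$ be $p$ without its largest entry and without as many of its smallest entries as have total mass at most $x$. The number of samples needed to distinguish $q=p$ from $\|p-q\|_1\ge\epsilon$ lies between constant multiples of

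$$\max\Big\{\frac1\epsilon,\frac{\|p^{-\max}_{-2\epsilon}\|_{2/3}}{\epsilon^2}\Big\}\quad\text{and}\quad\max\Big\{\frac1\epsilon,\frac{\|p^{-\max}_{-\epsilon/16}\|_{2/3}}{\epsilon^2}\Big\}.\tag{1}$$

Both this formula and its tester are specific to $L_1$. This paper removes that restriction.

The domain is countable and has at least two elements. The elements of positive probability are numbered so that $p_1\ge p_2\ge\cdots$. Elements of probability zero are also allowed.

**Definition 1.** *A* discrepancy *is a function $D(q)=\sum_i d_i(q_i)$, where the $d_i:[0,1]\to[0,\infty]$ are arbitrary functions with $d_i(p_i)=0$. For $\epsilon>0$, let $k^*(D,\epsilon)$ be the least $k\ge1$ such that some tester with $k$ samples accepts $p$, and rejects every $q$ with $D(q)\ge\epsilon$, each with probability at least $2/3$.*

For convex $f\ge0$ with $f(1)=0$, the $f$-divergence $D_f$ is the case $d_i(u)=p_if(u/p_i)$, with the usual limit when $p_i=0$. Nonnegativity is only a normalization, since adding a multiple of $r-1$ to $f(r)$ does not change $D_f$. Powers of weighted $L_t$ norms and separable Bregman divergences are discrepancies as well.

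Our formula compares how much discrepancy a random change of $p$ creates with how many samples it takes to notice the change.

**Definition 2.** *A* perturbation *is a family $Q=(Q_i)_{i\ne1}$ of independent, finitely supported random variables in $[0,1]$. With $m_{ij}=E|Q_i-p_i|^j$, put*

$$A_1=\sum_{i\ne1}(EQ_i-2p_i)_+,\qquad A_j=\sum_{i\ne1}\min\Big\{m_{ij},\frac{m_{ij}^2}{p_i^j}\Big\}\quad(j\ge2),$$

*where the minimum is $m_{ij}$ if $p_i=0$. Define*

$$\sigma(Q)=\inf_{j\ge1}\Big(\frac{j!}{A_j}\Big)^{1/j},\qquad G_\epsilon(Q)=\sum_{i\ne1}E\min\Big\{\frac{d_i(Q_i)}{\epsilon},1\Big\},\qquad \sigma_1(u)=\frac{p_1(1-p_1)+|u-p_1|}{(u-p_1)^2},$$

*with $\sigma_1(p_1)=\infty$, and finally*

$$\kappa(D,\epsilon)=\max\Big\{1,\ \sup_{Q:\,G_\epsilon(Q)\ge1}\sigma(Q),\ \sup_{u:\,d_1(u)\ge\epsilon}\sigma_1(u)\Big\}.$$

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that for every distribution $p$, every discrepancy $D$ and every $\epsilon>0$,*

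$$c_2\,\kappa(D,8\epsilon)\le k^*(D,\epsilon)\le c_1\,\kappa(D,\epsilon/2).$$

The quantity $k^jA_j/j!$ measures the evidence carried by $j$-wise collisions among $k$ samples. Each $A_j$ is convex in the laws of the $Q_i$, and $G_\epsilon$ is linear in them, so the formula is a convex feasibility problem for each $k$. For $L_1$ it recovers (1), up to the constant multiplying $\epsilon$, and only $j\le2$ matters (Example 1). In general no collision order can be left out, even for uniform $p$ (Example 2). For the second colleague we obtain a closed form.

**Corollary 4.** *Let $p$ be a distribution on a finite domain with smallest entry $p_{\min}>0$, let $D(q)=\sum_iq_i\log(q_i/p_i)$, and let $k\ge\max\{2,1/(1-p_1)\}$. Define $a>0$ by $k^2a\sum_{i\ne1}\min\{a,p_i\}=1$, and let*

$$\rho=\sum_{i\ne1}p_i\log\Big(1+\frac a{p_i}\Big)+\frac1k\log\Big(1+\frac1{kp_{\min}}\Big).$$

*Then $k^*(D,114\rho)=O(k)$ and $k^*(D,\rho/48)=\Omega(k)$.*

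The tester of Theorem 3 is tuned to $D$. Our second theorem gives the price of not knowing the divergence.

**Theorem 5.** *(a) For every $p$ and $k\ge2$ there is a tester, depending only on $p$ and $k$, that draws $O(k(\log k)^{1/4})$ samples and accepts $p$ with probability at least $2/3$. It rejects, with probability at least $2/3$, every $q$ for which there exist $f$ and $\epsilon$ with*

$$k^*(D_f,\epsilon)\le k\qquad\text{and}\qquad D_f(q)\ge384\,\epsilon.$$

*(b) Replace $384$ by any constant $A\ge1$. For every sufficiently large $k$ there is a $p$ for which any tester with this guarantee needs $\Omega_A(k(\log k)^{1/4})$ samples.*

In part (a) the divergence may depend on $q$. The tester thus competes with a user who is shown $q$, picks the divergence that exposes it best, and then runs an optimal tester for that divergence.

Like (1), these results concern constant error probability and allow a constant factor in $\epsilon$. We count samples only, and have not optimized constants.

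### 1.1. Related work

Sublinear identity testing goes back to Batu et al. [3], and Paninski [15] proved the tight lower bound for uniform $p$. After [17], instance-dependent bounds for $L_1$ were developed by Diakonikolas and Kane [10], Blais, Canonne and Gur [4], and Balakrishnan and Wasserman [1]. Dang et al. [8] optimized the error exponent over additive statistics.

Canonne [6] asked whether the constant factor in $\epsilon$ can be removed from (1). Zhang [18] gives a formula without that factor at every error probability, and describes several other 2026 manuscripts that do so for constant error. For $L_1$ alone those results are sharper than ours. Our improvement is in the range of distances, and in testing for all of them together.

For other distances, Daskalakis, Kamath and Wright [9] studied the worst case over $p$, where Kullback–Leibler testing is impossible. Instance-dependent rates were found by Chhor and Carpentier [7] for $L_t$ with $1\le t\le2$, and by Kotekal, Chhor and Gao [14] for $L_\infty$. We know of no earlier characterization covering all $f$-divergences.

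The work closest to Theorem 5 is that of Blanc, Canonne and Waingarten [5]. For uniform $p$, they compete within a polylogarithmic factor with a tester that knows $q$ up to relabeling. That benchmark is stronger than ours when $p$ is uniform, while Theorem 5 holds for all $p$ and identifies the order of the overhead. That adaptation in testing has a cost is classical for unknown smoothness [16].

Several of our ingredients are borrowed. Optimizing over product priors, and reading a test off the dual, is the approach of Ingster and Suslina [12]. Summing Hellinger distances between Poisson mixtures comes from [17], and the form of $A_2$ appears in the hiding cost of [18]. Charlier polynomials are standard in the Poisson model; see [13]. Coordinatewise maximum tests appear in [14]. Our lower bound for adaptation combines Paninski's perturbation with a sparse prior of the kind used in [2].

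### 1.2. Organization

Section 2 builds a family of tests for weighted moments, and can be read on its own. Section 3 assembles them into our two testers and evaluates the formula in examples. Section 4 proves the lower bounds. Section 3 quotes Theorem 13 from Section 4, whose proof does not depend on Section 3.

## 2. A class of tests generalizing the chi-squared test

Fix a *scale* $k>0$, and write $\lambda_i=kp_i$ and $\Delta_i=k(q_i-p_i)$. Our tests draw two samples, each of Poisson size with mean $Ck$. They therefore see independent counts $X_i,X_i'\sim Poi(C(\lambda_i+\Delta_i))$. Here $C=100/\theta^3$, where $\theta\le1/100$ is an absolute constant fixed at the end of this section. It is essential that $C$ does not grow with the degree $j$ below.

**Theorem 6 (moment test).** *Let $j\ge2$, let $w_i\in[0,1]$ be weights, and let $\Gamma_g$ be finitely many disjoint groups of elements. Put*

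$$\beta_g=\sum_{i\in\Gamma_g}\frac{w_i^2\lambda_i^j}{j!},\qquad z_g=\sum_{i\in\Gamma_g}\frac{w_i|\Delta_i|^j}{j!}.$$

*If $\sum_g\beta_g^2\le1$, there is a test that rejects $p$ with probability at most $2^{-j}/100$, and rejects every $q$ satisfying $\|z\|_2\ge2^{-j}$ with probability at least $0.9$.*

### 2.1. Proof overview of Theorem 6

We bound $|\Delta_i|^j$ above by a polynomial and estimate its monomials without bias. For large $j$ such an estimate has a large relative variance, but this matters only when a single monomial is large. In that case the count of that element is itself far from its null value, and we detect this directly.

The estimates use the Charlier polynomials, defined by $\sum_lh_l(x;\Lambda)s^l=e^{-\Lambda s}(1+s)^x$. In particular, $2h_2=(x-\Lambda)^2-x$ is the expression in the tester of [17]. For $X\sim Poi(M)$, the Poisson generating function gives

$$\sum_{l,l'}E[h_l(X;\Lambda)h_{l'}(X;\Lambda)]\,s^lt^{l'}=\exp\big((M-\Lambda)(s+t)+Mst\big).\tag{2}$$

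### 2.2. Proof of Theorem 6

We begin with one monomial $u\Delta^l/l!$.

**Lemma 7.** *Let $l\ge2$, $0<u\le1$, $\lambda\ge0$, and $X\sim Poi(C(\lambda+\Delta))$. Put $a=u|\Delta|^l/l!$ and $b=u^2\lambda^l/l!$, and assume $b\le1$. Let $U=uC^{-l}h_l(X;C\lambda)$. Say that $X$* raises an alarm *if $|X/C-\lambda|\ge t/2$, where $t=\theta(l!/u)^{1/l}$.*

1. *$EU=u\Delta^l/l!$. If $a\le\theta^l$, then $\operatorname{Var}U\le2(3\theta)^l(a+b)$.*
2. *If $a>\theta^l$, an alarm has probability at least $0.99$.*
3. *If $\Delta=0$, an alarm has probability at most $2\theta^lb$.*

*Proof.* Let $\mu=\lambda+\Delta$. Equation (2) gives the mean, and also

$$\operatorname{Var}U=u^2\sum_{m=1}^l\frac{(\mu/C)^m\Delta^{2(l-m)}}{m!\,((l-m)!)^2}\le\frac{u^2}{(l!)^2}\Big(\Delta^2+\frac{l\mu}C\Big)^l,$$

where we used $1/(l-m)!\le l^m/l!$. Since $\mu\le\lambda+|\Delta|$ and $l^l\le e^ll!$, this is at most $3^la^2+(3e/C)^l(a+b)$. Part 1 follows.

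The same bound on $l!$ gives

$$t\ge\theta l/e,\qquad (l\lambda/t^2)^l\le(e/\theta^2)^l\,b.\tag{3}$$

In part 2 we have $|\Delta|>t$. By Chebyshev's inequality and (3), the probability of no alarm is at most

$$\frac{4(\lambda+|\Delta|)}{C\Delta^2}\le\frac4C\Big(\frac\lambda{t^2}+\frac1t\Big)\le\frac{8e}{C\theta^2}\le0.01.$$

For part 3 we may assume $\lambda>0$. We claim that for $X\sim Poi(\Lambda)$ and $T\ge l$,

$$\Pr[|X-\Lambda|\ge T]\le2(8l\Lambda/T^2)^l.$$

Recall that $e^{-y}\le(l/(ey))^l$ for $y>0$. If $T\le8\Lambda$, Bernstein's inequality bounds the probability by $2e^{-T^2/(8\Lambda)}$, which suffices. If $T>8\Lambda$, then $e\Lambda/T<1/e$, and the Chernoff bound gives

$$\Pr[|X-\Lambda|\ge T]\le\Pr[X\ge T]\le(e\Lambda/T)^T\le(e\Lambda/T)^le^{l-T}\le(el\Lambda/T^2)^l.$$

Apply the claim with $\Lambda=C\lambda$ and $T=Ct/2\ge l$. By (3), the resulting bound is at most $2(32e/(C\theta^2))^lb\le2\theta^lb$. ∎

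*Proof of Theorem 6.* For each element $i$ in a group, define

$$P_i(\Delta)=\frac{w_i}{2\,j!}\cdot\begin{cases}\Delta^j&j\text{ even},\\ \Delta^j+2\lambda_i\Delta^{j-1}&j\text{ odd},\ \lambda_i\le j,\\ \Delta^j+\sqrt{j\lambda_i}\,\Delta^{j-1}+\Delta^{j+1}/\sqrt{j\lambda_i}&j\text{ odd},\ \lambda_i>j.\end{cases}$$

If $j$ is odd and $-\lambda_i\le\Delta<0$, the terms of even degree add up to at least twice the absolute value of the odd term. Hence, for all $j$ and all $\Delta\ge-\lambda_i$, we have $P_i(\Delta)\ge w_i|\Delta|^j/(2\,j!)$, and the absolute values of the monomials of $P_i$ add up to at most $3P_i(\Delta)$.

Let $b_i=w_i^2\lambda_i^j/j!$, so that $\sum_ib_i^2\le\sum_g\beta_g^2\le1$. Write each nonzero monomial as $u\Delta^l/l!$; its degree satisfies $l\ge\max\{2,j-1\}$. The possible values of $u$ are

$$\frac{w_i}2,\qquad\frac{w_i\lambda_i}j,\qquad\frac{w_i}2\sqrt{\frac{\lambda_i}j},\qquad\frac{w_i(j+1)}{2\sqrt{j\lambda_i}}.$$

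In each case $u^2\lambda_i^l/l!\le b_i\le1$. Also $u\le1$; for the third value this follows from the preceding inequality and $\lambda_i>j$. So Lemma 7 applies to every monomial.

Let $T_g$ be the sum of the estimates $U$ over all monomials of all elements of $\Gamma_g$. This sum converges absolutely, because only finitely many counts are nonzero. Let $T_g'$ be the same sum computed from the second sample. The test rejects if some monomial raises an alarm in both samples, or if

$$W=\sum_gT_gT_g'\ge16^{-j}/2.$$

Under $p$, a double alarm has probability at most $3\sum_i(2\theta^{j-1}b_i)^2\le12\theta^{2j-2}$. If some monomial has $a>\theta^l$ under $q$, a double alarm has probability at least $0.98$.

It remains to analyze $W$ when all monomials have $a\le\theta^l$, a case that includes $q=p$. Let $y_g=ET_g\ge z_g/2$, and let $y^2=\sum_gy_g^2=EW$. Different elements are independent and each has at most three monomials, so

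$$v_g:=\operatorname{Var}T_g\le\eta(y_g+\beta_g),\qquad\text{where }\eta=18(3\theta)^{j-1}\le1.$$

Therefore

$$\operatorname{Var}W=\sum_g(v_g^2+2v_gy_g^2)\le2\eta^2(y^2+1)+2\eta(y+1)y^2\le8\eta\max\{1,y^4\}.$$

Under $p$ we have $y=0$, while $\|z\|_2\ge2^{-j}$ implies $y\ge4^{-j}$. In either case, Chebyshev's inequality bounds the probability that $W$ falls on the wrong side of the threshold by $32\eta\cdot256^j$. For a small enough absolute constant $\theta$, both this and $12\theta^{2j-2}$ are at most $2^{-j}/200$ for all $j\ge2$. ∎

## 3. Instance-optimal testing algorithms

### 3.1. Two elementary tests

We keep the notation of Section 2. All Poisson tests within one tester share the same counts. Stopping when the samples exceed $100$ times their expected total size gives a fixed sample size, and adds at most $0.01$ to the error probability.

**Lemma 8.** *(a) There is a test with $\lceil Ck\rceil$ samples that accepts $p$, and rejects every $q$ with $\sigma_1(q_1)\le k$, each with probability at least $0.99$.*

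*(b) Let $w_i\in[0,1]$ and $B>0$ satisfy $\sum_iw_i\lambda_i\le B$. The test that rejects when $\sum_iw_iX_i/C>3B/2$ errs with probability at most $8/(CB)$ on $p$, and on every $q$ with $k\sum_iw_iq_i\ge2B$.*

*Proof.* (a) Let $v=p_1(1-p_1)$, and let $t_0>0$ solve $kt_0^2=v+t_0$. Reject if the frequency of element 1 differs from $p_1$ by at least $t_0/2$. Under $p$ this frequency has variance at most $t_0^2/C$. If $\sigma_1(q_1)\le k$, then $t=|q_1-p_1|\ge t_0$, and the variance is at most $(v+t)/(Ck)\le t^2/C$. Apply Chebyshev's inequality.

(b) If the statistic has mean $M$, its variance is at most $M/C$. An error requires a deviation of $B/2$ under $p$, and of $M/4$ when $M\ge2B$. Apply Chebyshev's inequality again. ∎

### 3.2. An optimal tester for a given discrepancy

In [17] the quadratic statistic has weights $p_i^{-2/3}$. For a general discrepancy, duality supplies a weight for each element and each degree.

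**Lemma 9.** *Let $k>\kappa(D,\epsilon)$. There are weights $w_{ij}\in[0,1]$, for $i\ne1$ and $j\ge1$, with $\sum_iw_{ij}^2\lambda_i^j/j!\le1$ for each $j\ge2$, such that every $q$ with $\sum_{i\ne1}d_i(q_i)\ge\epsilon$ satisfies*

$$F(w,q):=\sum_{i\ne1}w_{i1}\,k(q_i-2p_i)+\sum_{j\ge2}\sum_{i\ne1}\frac{w_{ij}|\Delta_i|^j}{j!}\ \ge\ 1.$$

*Proof.* The admissible weights form a convex set that is compact in the product topology. The function $F(\cdot,q)$ is linear. It is continuous because its coefficients have absolute sum at most $3k+e^{2k}$.

Fan's minimax theorem [11] states that $\max_x\inf_y=\inf_y\max_x$ for a real function that is concave and continuous in $x$ on a compact convex set, and convex in $y$ on a convex set. So it suffices, given a finitely supported prior on the distributions $q$ in the statement, to find $w$ with $EF(w,q)\ge1$.

Let $Q_i$ have the law of $q_i$ under the prior. Each $q$ in the support has $\sum_{i\ne1}\min\{d_i(q_i)/\epsilon,1\}\ge1$, so $G_\epsilon(Q)\ge1$. Hence $\sigma(Q)<k$, and $\alpha:=k^jA_j/j!>1$ for some $j$. Give weight zero to all other degrees.

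If $j=1$, let $w_{i1}$ be the indicator of $EQ_i>2p_i$. Then $EF=\alpha$.

If $j\ge2$, put $S_i=k^jm_{ij}/j!$ and $N_i=\lambda_i^j/j!$, so that $\alpha=\sum_iS_i\min\{1,S_i/N_i\}<\infty$. The minimum is read as 1 when $N_i=0$. Take $w_{ij}=\min\{1,S_i/N_i\}/\sqrt\alpha$. Then $\sum_iw_{ij}^2N_i\le1$ and $EF=\sqrt\alpha>1$. ∎

> **A Tester for a Given Discrepancy**
>
> Work at scale $k=2\kappa(D,\epsilon/2)$, with the weights that Lemma 9 provides for $\epsilon/2$. Reject if any of the following tests rejects.
>
> 1. The test of Lemma 8(a).
> 2. The test of Lemma 8(b), with weights $w_{i1}$ and $B=\frac14+\sum_iw_{i1}\lambda_i$.
> 3. For each $j\ge2$, the moment test of degree $j$, with weights $w_{ij}$ and a single group.

**Proposition 10.** *The upper bound of Theorem 3 holds.*

*Proof.* We may assume that $k$ is finite. The tester uses $O(k)$ samples, and by a union bound it rejects $p$ with probability less than $0.1$.

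Let $D(q)\ge\epsilon$. If $d_1(q_1)\ge\epsilon/2$, then $\sigma_1(q_1)\le k$, and step 1 applies. Otherwise $F(w,q)\ge1$, so for some $j\ge1$ the terms of degree $j$ in $F$ add up to at least $2^{-j}$. Step 2 applies if $j=1$, and step 3 if $j\ge2$. In each case the relevant test rejects with probability at least $0.9$. ∎

### 3.3. Evaluating the formula

Write $e_i=(EQ_i-2p_i)_+$, and note that $m_{i1}\le3p_i+e_i$. If $\sigma(Q)\ge k$, then $\sum_ie_i\le1/k$ and $A_2\le2/k^2$.

**Example 1 ($L_1$ distance).** Let $\sigma(Q)\ge k$ and $x_i=\min\{p_i,m_{i1}\}$. Then $m_{i1}\le3x_i+e_i$ and $\sum_{p_i>0} x_i^4/p_i^2\le A_2$. We use $x_i\le p_i$ on the smallest elements, of total mass at most $\epsilon/6$, and Hölder's inequality on the others. This gives

$$\sum_{i\ne1}m_{i1}\le\frac\epsilon2+3\cdot2^{1/4}\Big(\frac{\|p^{-\max}_{-\epsilon/6}\|_{2/3}}k\Big)^{1/2}+\frac1k.$$

So $G_\epsilon(Q)\ge1$ forces $k=O(1/\epsilon+\|p^{-\max}_{-\epsilon/6}\|_{2/3}/\epsilon^2)$. The term $\sigma_1$ obeys the same bound, because $1-p_1\le\|p^{-\max}_{-\epsilon/6}\|_{2/3}+\epsilon/6$. Theorem 3 therefore implies the upper bound in (1).

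Conversely, let $Q_i=p_i+x_i$ with $0\le x_i\le p_i$. Then $A_1=0$ and $A_j\le A_2^{j/2}$, so $\sigma(Q)\ge(\sum_ix_i^4/p_i^2)^{-1/2}$. This is the expression of [17, Theorem 13], from which the lower bound in (1) is derived there.

**Example 2 (every degree is needed).** Fix $j\ge2$, and let $p$ be uniform on $n$ elements, with $n$ large. Put $R=n^{3/(4j)}$ and $\epsilon=R^{1-j}$, and take the hockey-stick divergence $f(r)=(r-R)_+$. We claim that $k^*(D_f,\epsilon)=\Theta_j(k)$, where $k=n^{1-1/j}$.

We have $f(r)\le|r-1|^j/(R-1)^{j-1}$. So $G_{\epsilon/2}(Q)\ge1$ forces the average of $n^jm_{ij}$ over $i$ to be $\Omega_j(1)$. Then $A_j=\Omega_j(n^{1-j})$ and $\sigma(Q)=O_j(k)$. Also $d_1(u)\ge\epsilon/2$ implies $\sigma_1(u)\le4/\epsilon=O(k)$.

Now let $Q_i=20R/n$ with probability $R^{-j}$, and $Q_i=1/n$ otherwise. Then $G_{8\epsilon}(Q)\ge1$ and $A_1=0$, and for $l\ge2$,

$$k^lA_l\le400^l\,n^{1-l/j}\min\{R^{l-j},R^{2(l-j)}\}\le400^l\,n^{-|l-j|/(4j)}.$$

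Thus $\sigma(Q)\ge k/400$, proving the claim. The same display shows that deleting degree $j$ from the definition of $\sigma$ would make the formula too large by a power of $n$.

*Proof of Corollary 4.* Use $f(r)=r\log r-r+1$. With $x=|u-p_i|$, we have $d_i(u)\le2x\log(1+x/p_i)$ always, and $d_i(u)\ge\frac x2\log(1+x/p_i)$ if $u\ge p_i$. The assumption on $k$ gives $a\le1/k$, and so

$$\frac1k\le\frac1{k^2a}=\sum_{i\ne1}\min\{a,p_i\}\le2\rho.$$

For the upper bound, let $\sigma(Q)\ge k$ and $\nu_i=\max\{p_i,e_i\}$. Jensen's inequality and $m_{i1}\le4\nu_i$ give

$$Ed_i(Q_i)\le2m_{i1}\log\Big(1+\frac{m_{i2}}{m_{i1}p_i}\Big)\le8\nu_i\log\Big(1+\frac{m_{i2}}{\nu_ip_i}\Big).$$

Suppose $\nu_i=p_i$, and put $y=m_{i2}/p_i^2$. Then

$$p_i\log(1+y)\le p_i\log(1+a/p_i)+p_i^2\min\{y,y^2\}/a.$$

This is trivial for $y\le a/p_i$, and follows from the tangent line at $a/p_i$ otherwise. These elements contribute at most $8(\rho+A_2/a)\le40\rho$.

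The other elements have $m_{i2}>p_i^2$, so their $m_{i2}$ sum to at most $2/k^2$. Their $\nu_i$ sum to at most $1/k$. By concavity they contribute at most $\frac8k\log(1+\frac2{kp_{\min}})\le16\rho$.

If $\sigma_1(u)\ge k$, then $x=|u-p_1|$ satisfies $x^2\le2p_1/k$ or $x\le2/k$, and either way $d_1(u)\le8\rho$. Hence $\kappa(D,57\rho)\le k$, and Proposition 10 applies.

For the lower bound we use two perturbations. In the first, $Q_i=p_i+\sqrt{ap_i}$ when $a\le p_i$. When $a>p_i$, let $Q_i=p_i+a$ with probability $p_i/a$, and $Q_i=p_i$ otherwise. Then $A_1=0$ and $A_j=a^{j-2}/k^2\le k^{-j}$ for $j\ge2$. The second perturbation adds $1/k$ to the last element only.

Both have $\sigma\ge k$, and in both every $d_i(Q_i)$ is at most $4\rho$. Their expected discrepancies are at least one third of the first and of the second term of $\rho$, respectively. So one of them has $G_{4\rho}\ge1/24$, and Theorem 13(a) completes the proof. ∎

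### 3.4. One tester for all divergences

We group the elements by the mass that lies below them. Let $\tau_i=\sum_{l\ge i}p_l$, with $\tau_i=0$ if $p_i=0$. For $g\ge0$ put

$$H_g=\{i\ne1:\tau_i\le2^{-g}\},\qquad B_g=H_g\setminus H_{g+1}.$$

Then $p(H_g)\le2^{-g}$, and consequently

$$\sum_{i\in B_g}p_i/\tau_i\le2.\tag{4}$$

> **A Tester for All Divergences**
>
> Given $k\ge2$, let $L=\lceil\log_2k\rceil$ and $M=B_0\cup\dots\cup B_{L-1}$. Work at scale $K=kL^{1/4}$, so that $\lambda_i=Kp_i$ and $\Delta_i=K(q_i-p_i)$. For $i\in M$ and $j\ge2$, let $\omega_{ij}=\big(j!\,p_i/(\tau_i\lambda_i^j)\big)^{1/2}$. Reject if any of the following tests rejects.
>
> 1. The test of Lemma 8(a).
> 2. For $0\le g\le L$, the test of Lemma 8(b), with $w$ the indicator of $H_g$ and $B=K2^{-g}$.
> 3. For each $j\ge2$, the moment test with groups $\{i\in B_g:\omega_{ij}\le1\}$, $0\le g<L$, and weights $\omega_{ij}/(4L)^{1/4}$.
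> 4. For each $j\ge2$, the moment test with the single group $\{i\in M:\omega_{ij}>1\}$ and weights $(2L)^{-1/2}$.

### 3.5. Analysis of the tester

By (4), each group in step 3 has $\beta_g\le L^{-1/2}$. In step 4 every element has $\lambda_i^j/j!<p_i/\tau_i$, so $\beta\le1$. Theorem 6 thus applies to both steps. The error bounds in step 2 sum to at most $32/C$. Altogether, $p$ is rejected with probability less than $0.1$.

For each $j\ge2$, put $s_{ij}=|\Delta_i|^j/j!$. For $0\le g<L$ let $Z_{gj}$ be the sum of $\omega_{ij}s_{ij}$ over the $i\in B_g$ with $\omega_{ij}\le1$, and let $Z_{gj}=0$ for other $g$. Call $q$ *quiet* if $\sigma_1(q_1)>k$, if $q(H_g)\le2^{1-g}$ for $0\le g\le L$, and if for all $j\ge2$,

$$\sum_gZ_{gj}^2\le\frac{\sqrt L}8,\qquad\sum_{i\in M:\ \omega_{ij}>1}s_{ij}\le\frac{\sqrt{2L}}4.\tag{5}$$

By Lemma 8 and Theorem 6, a distribution that is not quiet is rejected with probability at least $0.9$.

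We now turn any quiet $q$ into a hard instance for all $f$-divergences simultaneously. An $f$-divergence depends only on the law of the ratio $q_i/p_i$ under $p$. We therefore let each element copy the ratio of a random element that is at least as heavy and has comparable $\tau$. This keeps a constant fraction of every divergence while randomizing its location.

**Lemma 11.** *If $q$ is quiet, there is a perturbation $Q$ with $\sigma(Q)\ge k$ and the following property. For every $f$-divergence and every $\epsilon>0$ with $\sum_{l\in M}d_l(q_l)\ge\epsilon$, we have $G_\epsilon(Q)\ge1/16$.*

*Proof.* For $i\ne1$ with $p_i>0$, let $V_i=\{l\in M:l\le i,\ \tau_l<2\tau_i\}$. Note that $p(V_i)\le2\tau_i$. Define

$$Q_i=p_i\,\frac{q_l}{p_l}\quad\text{with probability }\frac{p_l}{8\tau_i},\text{ for each }l\in V_i,$$

and $Q_i=p_i$ with the remaining probability. These values lie in $[0,1]$ because $p_i\le p_l$. If $p_i=0$, let $Q_i=0$.

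For $l\in M$, the elements that may copy $l$ are the $i\ge l$ with $\tau_i>\tau_l/2$. Their total mass is between $\tau_l/2$ and $\tau_l$, so

$$\frac12\le\sum_{i:\ l\in V_i}\frac{p_i}{\tau_i}\le2.\tag{6}$$

*The divergence.* When $i$ copies $l$, we have $d_i(Q_i)=(p_i/p_l)d_l(q_l)$. Since $p_i\le p_l$, (6) gives

$$G_\epsilon(Q)\ge\sum_{l\in M}\min\Big\{\frac{d_l(q_l)}\epsilon,1\Big\}\sum_{i:\ l\in V_i}\frac{p_i}{8\tau_i}\ge\frac1{16}.$$

*Degree one.* Let $i\in B_g$. Then $V_i\subseteq B_{g-1}\cup B_g$, where $B_{-1}=\emptyset$, and $V_i$ is empty unless $g\le L$. Quietness gives $q(V_i)\le2^{2-g}\le8\tau_i$. Hence $EQ_i\le2p_i$, and $A_1=0$.

*Higher degrees.* Fix $j\ge2$ and drop it from the subscripts of $s$, $\omega$ and $Z$. Put $N_i=\lambda_i^j/j!$ and

$$S_i=\frac{K^jm_{ij}}{j!}=\sum_{l\in V_i}\frac{p_l}{8\tau_i}\Big(\frac{p_i}{p_l}\Big)^js_l=S_i'+S_i'',$$

where $S_i'$ collects the terms with $\omega_l\le1$. Considering which part is larger shows that

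$$\min\{S_i,S_i^2/N_i\}\le4(S_i')^2/N_i+2S_i''.$$

By $p_i\le p_l$ and (6), we have $\sum_i2S_i''\le\frac12\sum_{\omega_l>1}s_l$.

For $S_i'$, use $N_i=(p_i/p_l)^j\,p_l/(\tau_l\omega_l^2)$ and $(p_i/p_l)^{j/2}\le(p_i/p_l)^{1/2}$. For $i\in B_g$ this gives

$$\frac{S_i'}{\sqrt{N_i}}\le\sum_{l\in V_i:\ \omega_l\le1}\frac{\sqrt{p_i\tau_l}}{8\tau_i}\,\omega_ls_l\le\frac{\sqrt2}8\sqrt{\frac{p_i}{\tau_i}}\,(Z_{g-1}+Z_g).$$

Squaring and summing with (4) yields $\sum_i4(S_i')^2/N_i\le\sum_gZ_g^2$. By (5) we conclude that $K^jA_j/j!\le\sqrt L$. Therefore $k^jA_j/j!\le L^{1/2-j/4}\le1$ for every $j\ge2$, and $\sigma(Q)\ge k$. ∎

*Proof of Theorem 5(a).* We claim that if $q$ is quiet and $D_f(q)\ge384\epsilon$, then $k^*(D_f,\epsilon)\ge ck$ for an absolute constant $c\in(0,1]$. One of the sets $\{1\}$, $M$, $H_L$ contributes at least $128\epsilon$ to $D_f(q)$. Recall that $k^*$ is nonincreasing in $\epsilon$.

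- If the set is $\{1\}$, apply Theorem 13(b), using $\sigma_1(q_1)>k$.
- If it is $M$, apply Lemma 11 with $128\epsilon$, and then Theorem 13(a) with $\gamma=1/16$.
- If it is $H_L$, let $Q_i=q_i$ on $H_L$ and $Q_i=p_i$ elsewhere. Since $p(H_L)+q(H_L)\le3/k$, we have $A_j\le(3/k)^j$ for all $j$. So $\sigma(Q)\ge k/3$ and $G_{128\epsilon}(Q)\ge1$, and Theorem 13(a) applies.

Now run the tester with parameter $2k/c$ in place of $k$. By the claim, no $q$ as in the theorem is quiet. ∎

**Remark on unknown $k$.** Run the tester for $k=2^t$, $t=1,2,\dots$, reducing the error of stage $t$ to $1/(10t^2)$ by repetition. With probability at least $2/3$ this procedure never rejects $p$. For every large $k$, it rejects each $q$ covered by Theorem 5(a) within $O(k(\log k)^{1/4}\log\log k)$ samples, with probability at least $2/3$.

## 4. Lower bounds

We use the squared Hellinger distance in the normalization $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. It is subadditive over products, and total variation distance is at most $H$.

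### 4.1. Lower bounds from perturbations

Lemma 12 of [17] compares a Poisson law with a symmetric mixture of two Poisson laws. We need a bound for arbitrary mixtures, including those with rare large values. We expand in moments, and measure each term in whichever of two norms suits it.

**Lemma 12.** *Let $\lambda\ge0$, let $\Delta\ge-\lambda$ be a finitely supported random variable, and let $M_j=|E\Delta^j|$. Then*

$$H^2\big(Poi(\lambda),\,E\,Poi(\lambda+\Delta)\big)\le4M_1+2\sum_{j\ge2}\frac{2^j}{j!}\min\Big\{M_j,\frac{M_j^2}{\lambda^j}\Big\}.$$

*Proof.* Let $\pi_\lambda(x)=e^{-\lambda}\lambda^x/x!$. By Taylor expansion, the two mass functions differ by $\sum_{j\ge1}(E\Delta^j/j!)\,\partial_\lambda^j\pi_\lambda(x)$. Write this as $a(x)+b(x)$, where $a$ collects the indices in $J=\{j\ge2:M_j<\lambda^j\}$. If $\lambda=0$, then $J$ is empty and the terms involving $a$ below are omitted.

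Since $\partial_\lambda\pi_\lambda(x)=\pi_\lambda(x-1)-\pi_\lambda(x)$, we have $\sum_x|b(x)|\le\sum_{j\notin J}2^jM_j/j!$.

For $\lambda>0$, the definition of $h_j$ shows that $\partial_\lambda^j\pi_\lambda(x)/j!=\pi_\lambda(x)h_j(x;\lambda)/\lambda^j$. By (2), the $h_j$ are orthogonal under $\pi_\lambda$, with squared norms $\lambda^j/j!$. Hence

$$\sum_x\frac{a(x)^2}{\pi_\lambda(x)}=\sum_{j\in J}\frac{M_j^2}{\lambda^jj!}.$$

The contribution of $x$ to $H^2$ is at most $\min\{|a+b|,(a+b)^2/\pi_\lambda\}\le4a^2/\pi_\lambda+2|b|$. Summing over $x$ proves the lemma. ∎

**Theorem 13.** *(a) For every $\gamma\in(0,1]$ there is $c_\gamma>0$, depending only on $\gamma$, such that $G_\epsilon(Q)\ge\gamma$ implies $k^*(D,\gamma\epsilon/8)\ge c_\gamma\,\sigma(Q)$.*

*(b) If $d_1(u)\ge\epsilon$, then $k^*(D,\epsilon)\ge\sigma_1(u)/36$.*

*Proof.* (a) Write $\sigma=\sigma(Q)$. It is finite because $G_\epsilon(Q)>0$, and we may assume $\sigma\ge1$.

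Split the elements other than 1 by parity, placing those of probability zero arbitrarily. Each class has $p$-mass at most $1/2$. So there is a finite set $I\not\ni1$, with $p(I)\le1/2$, that contributes at least $2\gamma/5$ to $G_\epsilon(Q)$.

*Centering.* Independently for $i\in I$, let $R_i$ equal $Q_i$ with probability $1/2$, and $p_i-\min\{EQ_i-p_i,\,p_i\}$ otherwise. The latter value lies in $[0,2p_i]\subseteq[0,1]$. By direct calculation and Jensen's inequality,

$$ER_i-p_i=\tfrac12(EQ_i-2p_i)_+,\qquad E|R_i-p_i|^j\le m_{ij}.\tag{7}$$

The sum $Y=\sum_{i\in I}\min\{d_i(R_i)/\epsilon,1\}$ has $EY\ge\gamma/5$ and $\operatorname{Var}Y\le EY$. The Paley–Zygmund inequality gives

$$\Pr[Y\ge\gamma/8]\ge\Big(\frac38\Big)^2\frac{EY}{1+EY}\ge\frac\gamma{50}.$$

*Normalizing.* Let $Z=\sum_{i\in I}(R_i-p_i)$. Then $0\le EZ\le A_1\le1/\sigma$. Also

$$\operatorname{Var}Z\le\sum_im_{i2}\le A_2+\sqrt{A_2}.$$

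Here the terms with $m_{i2}\ge p_i^2$ sum to at most $A_2$, and the others are bounded by Cauchy–Schwarz and $\sum_ip_i^2\le1$. Since $A_2\le2/\sigma^2$, we get $EZ^2\le5/\sigma$.

When $Z\le1/2$, define a distribution $q$ by

$$q_i=R_i\quad(i\in I),\qquad q_i=p_i\Big(1-\frac Z{1-p(I)}\Big)\quad(i\notin I).$$

The coordinates in $I$ are not rescaled, so $D(q)\ge\epsilon Y$, whatever the functions $d_i$ are.

*Indistinguishability.* Suppose $k=k^*(D,\gamma\epsilon/8)$ is finite. Repetition and Poissonization give a tester with error at most $\gamma/1000$ that uses $Poi(n)$ samples, where $1\le n=O_\gamma(k)$. Put $\zeta=n/\sigma$. We must bound $\zeta$ below, and may assume $\zeta\le1/4$.

Draw $R$, and give this tester independent counts $Poi(nR_i)$ for $i\in I$ and $Poi(np_i)$ for $i\notin I$. By Lemma 12 and (7), the squared Hellinger distance between the law of these counts and the null law is at most

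$$2\sum_{j\ge1}\frac{(2n)^jA_j}{j!}\le2\sum_{j\ge1}(2\zeta)^j\le8\zeta.$$

So the tester rejects with probability at most $\gamma/1000+\sqrt{8\zeta}$.

On the other hand, condition on an outcome of $R$ with $Z\le1/2$. Since $H^2(Poi(a),Poi(b))\le(a-b)^2/b$, the counts are within squared Hellinger distance $2nZ^2$ of the counts of a $Poi(n)$ sample from $q$. We have $E\sqrt{2nZ^2}\le\sqrt{10\zeta}$ and $\Pr[Z>1/2]\le20/\sigma\le20\zeta$. So the tester rejects with probability at least

$$\frac\gamma{50}-20\zeta-\frac\gamma{1000}-\sqrt{10\zeta}.$$

The two bounds force $\zeta=\Omega(\gamma^2)$, which proves (a).

(b) Let $q_1=u$, and rescale the other entries of $p$ to total mass $1-u$. If $p_1=1$, place that mass on any other element. With $t=|u-p_1|$,

$$H^2(p,q)\le\frac{t^2}{p_1+u}+\frac{t^2}{2-p_1-u}\le\frac4{\sigma_1(u)},$$

because each denominator is at least $\max\{p_1(1-p_1),t\}$. A tester with $k$ samples requires $kH^2(p,q)\ge1/9$. ∎

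Applying both parts with $8\epsilon$ in place of $\epsilon$, and with $\gamma=1$, gives the lower bound of Theorem 3. Together with Proposition 10, this completes the proof of that theorem.

### 4.2. The cost of not knowing the divergence

We build a distribution with $s^2$ levels, and a divergence for each set of $s$ levels. A tester that is told the divergence knows which levels to examine. A tester for all divergences has to find them.

*Proof of Theorem 5(b).* Let $k_0=k/c_1$, and let $s$ be the largest integer with $2\cdot32^{s^2}\le k_0$. Put $L=s^2$ and $K=k_0\sqrt s$, so that $K=\Theta(k(\log k)^{1/4})$.

For $a=1,\dots,L$, level $a$ of $p$ consists of $4^a$ elements of probability $32^{-a}$. Element 1 receives the remaining mass, which is at least $6/7$. Let $r_a=4^a/\sqrt K$. Let $\psi(y)=y^2$ for $|y|\le1$, and $\psi(y)=2|y|-1$ otherwise. For each set $S$ of $s$ levels, define the convex function

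$$f_S(1+x)=\sum_{b\in S}8^b\,\psi(x/r_b).$$

*Each divergence is testable with $k$ samples.* Put $u_a=\sum_{b\in S}2^{-|a-b|}$. Then $u_a\le3$ and $\sum_au_a\le3s$, so $\sum_au_a^2\le9s$.

Let $i$ lie in level $a$, and write $q_i=p_i(1+yr_a)$. Using $\psi(x)\le x^2$ for $b\ge a$ and $\psi(x)\le2|x|$ for $b<a$, we get

$$d_i(q_i)=4^{-a}\sum_{b\in S}8^{b-a}\psi(4^{a-b}y)\le4^{-a}u_a(1+y^2)=4^{-a}u_a+K2^{-a}u_a\frac{(q_i-p_i)^2}{p_i}.$$

Suppose $\sigma(Q)\ge k_0$. Then $A_2\le2/k_0^2<p_i^2$ for every $i$, which forces $m_{i2}<p_i^2$. Thus $A_2=\sum_im_{i2}^2/p_i^2$, and Cauchy–Schwarz gives

$$\sum_{i\ne1}Ed_i(Q_i)\le3s+K\sqrt{9s}\sqrt{A_2}\le(3+3\sqrt2)s<8s.$$

If $\sigma_1(u)\ge k_0$, then $(u-p_1)^2\le5/(4k_0)$, and $d_1(u)\le K(u-p_1)^2/p_1<8s$. Hence $\kappa(D_{f_S},8s)\le k_0$. With $\epsilon=16s$, Theorem 3 gives $k^*(D_{f_S},\epsilon)\le k$ for every $S$.

*Testing all of them is harder.* Divide the levels into $s$ groups of $s$ levels, and form $S$ by choosing one level uniformly and independently from each group. Let $\alpha=16A$, and fix a pairing of the elements within each level. For each pair in a level $a\in S$, multiply one probability by $1+\alpha r_a$ and the other by $1-\alpha r_a$, in a uniformly random order.

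Since $r_a\le2^{-L/2}$, the result $q$ is a distribution when $k$ is large. It satisfies $D_{f_S}(q)\ge s\psi(\alpha)\ge A\epsilon$, so the tester must reject it.

Let $(S',q')$ be an independent copy of $(S,q)$. The chi-squared divergence of $n$ samples from this mixture, relative to $n$ samples from $p$, satisfies

$$1+\chi^2=E\Big(1+\sum_i\frac{(q_i-p_i)(q_i'-p_i)}{p_i}\Big)^n\le E\exp\Big(n\sum_i\frac{(q_i-p_i)(q_i'-p_i)}{p_i}\Big).$$

A level $a\in S\cap S'$ contributes $4^a/2$ independent symmetric terms $\pm2\alpha^22^{-a}/K$ to the inner sum, and other levels contribute nothing. Put $t=n^2\alpha^4/K^2$. Using $\cosh x\le e^{x^2/2}$,

$$1+\chi^2\le Ee^{t|S\cap S'|}=\Big(1+\frac{e^t-1}s\Big)^s\le\exp(e^t-1).$$

If $n\le K/(4\alpha^2)$, then $t\le1/16$ and $\chi^2<0.07$. The total variation distance is then less than $1/3$, and no tester succeeds. Hence $\Omega_A(k(\log k)^{1/4})$ samples are necessary. ∎
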